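# The Minimax Regret of Noiseless Smooth Convex Optimization: Any Norm, Any Bounded Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regret bounds for Mirror Descent (MD) and Follow-the-Regularized-Leader (FTRL) on a fixed smooth loss contain a term that remains even when the gradients are exact. We determine the smallest possible value of this term, up to absolute constants, for every norm, every bounded convex feasible set and every horizon $T$. For losses that are convex and 1-smooth on the whole space, the minimax regret after the first round has the order of the largest value of $\mathbb E\sum_{t\le T}\|M_t-M_{t-1}\|^2/t$ over dyadic martingales in the feasible set. The lower bound holds for all randomized algorithms with feasible iterates, even if they observe function values. The upper bound is attained by optimistic FTRL with a proximal correction and averaging, which need not be computationally efficient. As a consequence, the usual linear dependence on the range of a strongly convex regularizer can always be made logarithmic, but no bound in terms of the diameter alone holds for all norms. We also construct two sets with the same optimal convergence rate, of which only one admits bounded regret.

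## 1 Introduction

Joulani, György and Szepesvári [6] analyze adaptive MD and FTRL on a fixed loss $f$ that is 1-smooth with respect to some norm. When the gradient noise vanishes, the MD bound in their Table 1 reduces to $\frac12\|x^*-x_1\|^2+f(x_1)-f(x^*)$. The first term is the cost of a regularizer that is strongly convex in the smoothness norm. Half the squared norm is such a regularizer when the norm comes from an inner product. In other geometries the usual substitutes cost more: order $d$ on the cube with the $\ell_\infty$ norm, and order $\log d$ on the simplex with the $\ell_1$ norm. This paper determines how far the term can be improved by any algorithm, in any geometry.

Previous work gives general answers to neighbouring questions. MD is nearly optimal against changing losses (Srebro et al. [12], building on Pisier [10]), but those lower bounds do not apply to a fixed loss. For a fixed Lipschitz loss, the final error is bounded below through the fat-shattering dimension (Sridharan [13]) and above through its sequential version (Bullins et al. [1]). For smooth losses, nearly tight bounds on the final error are known for $\ell_p$ and related geometries [3, 4, 5, 8].

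Bounds on the final error do not settle our question. On a set of diameter $D$ the optimal error is always $O(D^2/T)$, so a lower bound for one horizon certifies regret of order at most $D^2$. Summing over horizons is not valid either, because the hard loss depends on the horizon. Section 5 shows that this sum can diverge while the minimax regret stays bounded. To our knowledge, the regret had not been characterized before.

The main idea is to measure the feasible set by a single martingale quantity and to build both the algorithm and the hard losses from it. Lemma 1 in Section 2.1 reduces the upper bound to a linear problem with hints, which Section 3 solves. Section 4 turns an arbitrary martingale into one random loss that is hard on many time scales at once. This conversion spends polynomially many martingale steps per round. It still loses only a constant factor, because a polynomial change of time multiplies the measure $dt/t$ by a constant.

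We write $c_{i:j}=\sum_{t=i}^jc_t$, and $a\asymp b$ if $a/b$ lies between two positive absolute constants. Throughout, $E$ is a real normed space of any dimension, $\|\cdot\|_*$ is the dual norm, and $\mathcal X\subset E$ is convex with diameter $0<D<\infty$. For differentiable $f$, let $\mathcal B_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$.

A *dyadic martingale* in $\mathcal X$ is a finite sequence $M_t=M_{t-1}+\varepsilon_td_t$ of points of $\mathcal X$. Here $M_0$ is fixed, the $\varepsilon_t$ are independent uniform signs, and $d_t$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Necessarily $\|d_t\|\le D/2$.

**Definition 1** (harmonic variation). *The harmonic variation of $\mathcal X$ is*
$$H_T=\sup\ \mathbb E\sum_{t=1}^T\frac{\|d_t\|^2}{t},$$
*where the supremum is over dyadic martingales in $\mathcal X$. We write $Q_T$ for the same supremum without the factors $1/t$.*

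Note that $D^2/4\le H_T\le D^2(1+\ln T)/4$.

## 2 Problem setting: regret on a fixed smooth loss

Let $\mathcal F$ be the class of differentiable $f:E\to\mathbb R$ that are convex and 1-smooth, that is,
$$0\le\mathcal B_f(y,x)\le\tfrac12\|y-x\|^2\qquad\text{for all }x,y\in E.$$
An algorithm knows $\mathcal X$, the norm and $T$. In round $t$ it selects $x_t\in\mathcal X$, possibly at random, and receives $g_t=\nabla f(x_t)$. No algorithm can control the loss of the first round, which is also kept as a separate term in [6]. We therefore study
$$R_T=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \mathbb E\sum_{t=2}^T\Big(f(x_t)-\inf_{\mathcal X}f\Big).$$

**Theorem 1** (minimax regret). *For every normed space, every bounded convex set $\mathcal X$ in it, and every $T\ge2$,*
$$\frac{H_T}{60000}\le R_T\le22\,H_T .$$
*Deterministic algorithms suffice for the upper bound. The lower bound holds under any local feedback, meaning feedback that is the same for two losses that agree near $x_t$.*

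The constants are not optimized. Convex losses with exact gradients satisfy Assumptions 4 and 5 of [6], so the lower bound also applies to their non-convex and noisy settings.

### 2.1 Regret decomposition

We play averages of the points $z_t$ proposed by an optimistic linear learner, following Cutkosky [2] and Joulani et al. [7]. The averaging is faster than uniform, which leaves a multiple of each round's error after telescoping. A similar device gives summable errors in Su et al. [14].

**Lemma 1** (regret decomposition). *Let $f\in\mathcal F$, $x^*\in\mathcal X$ and $e_t=f(x_t)-f(x^*)$. If $t\ge3$ and $x_t=x_{t-1}+\frac2t(z_t-x_{t-1})$, then*
$$\frac t2e_t-\frac{t-2}2e_{t-1}\le\langle g_t,z_t-x^*\rangle-\frac{t-2}4\|g_t-g_{t-1}\|_*^2.\tag{1}$$

*Proof.* We have $z_t-x_t=\frac{t-2}2(x_t-x_{t-1})$ and $\langle g_t,x_t-x^*\rangle\ge e_t$. Hence
$$\langle g_t,z_t-x^*\rangle\ge e_t+\tfrac{t-2}2\big(e_t-e_{t-1}+\mathcal B_f(x_{t-1},x_t)\big).$$
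For every $v\in E$, convexity and smoothness give
$$0\le\mathcal B_f(x_{t-1}+v,x_t)\le\mathcal B_f(x_{t-1},x_t)+\langle g_{t-1}-g_t,v\rangle+\tfrac12\|v\|^2.$$
Taking the infimum over $v$ yields $\mathcal B_f(x_{t-1},x_t)\ge\frac12\|g_t-g_{t-1}\|_*^2$. □

## 3 The algorithm: optimistic FTRL with a proximal correction

Consider $n$ rounds of linear losses $\ell_t\in E^*$, where a hint $m_t\in E^*$ is available before round $t$. Fix weights $w_1,\dots,w_n>0$. Define functions on $\mathcal X$ by $W_n=0$ and
$$W_{t-1}(x)=\sup_{d:\ x\pm d\in\mathcal X}\Big\{\frac{W_t(x+d)+W_t(x-d)}2+w_t\|d\|^2\Big\}.\tag{2}$$
By backward induction, $\sup_{\mathcal X}W_0$ is the supremum of $\mathbb E\sum_tw_t\|d_t\|^2$ over dyadic martingales in $\mathcal X$. The idea of using such value functions as regularizers or potentials comes from [10, 11, 12].

In round $t$ the learner computes
$$y_t\in\operatorname*{argmin}_{y\in\mathcal X}\ \langle\ell_{1:t-1}+m_t,y\rangle-9W_t(y),\qquad z_t\in\operatorname*{argmin}_{z\in\mathcal X}\ \langle m_t,z\rangle+3w_t\|z-y_t\|^2,\tag{3}$$
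and plays $z_t$. The first step is the optimistic ADA-FTRL update of [6] with $p_t=0$ and $q_{0:t-1}=-9W_t$. These regularizers need not be strongly convex, and the second step compensates for that.

We write the proofs for exact minimizers. If a minimum is not attained, approximate minimizers add an arbitrarily small amount to the bounds, which does not affect the infimum $R_T$.

**Lemma 2** (linear regret). *For every $x^*\in\mathcal X$, the updates (3) satisfy*
$$\sum_{t=1}^n\langle\ell_t,z_t-x^*\rangle\le9\sup_{\mathcal X}W_0+\sum_{t=1}^n\frac{\|\ell_t-m_t\|_*^2}{4w_t}.$$

*Proof.* Let $U_t=\sup_{y\in\mathcal X}\{9W_t(y)-\langle\ell_{1:t},y\rangle\}$. Fix $t$ and put $A(y)=9W_t(y)-\langle\ell_{1:t-1}+m_t,y\rangle$, which is maximized at $y_t$. For $y\in\mathcal X$, let $\bar y=(y+y_t)/2$. Applying (2) at $\bar y$, and then the optimality of $y_t$ and $z_t$, gives
$$\begin{aligned}U_{t-1}&\ge\tfrac12\big(A(y)+A(y_t)\big)+\langle m_t,\bar y\rangle+9w_t\|\bar y-y_t\|^2\\&\ge A(y)+\langle m_t,z_t\rangle+3w_t\|z_t-y_t\|^2+\tfrac32w_t\|y-y_t\|^2.\end{aligned}$$
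Since $3a^2+\frac32b^2\ge(a+b)^2$, the last two terms sum to at least
$$w_t\|z_t-y\|^2\ge\langle\ell_t-m_t,z_t-y\rangle-\frac{\|\ell_t-m_t\|_*^2}{4w_t}.$$
Taking the supremum over $y$, we obtain
$$U_{t-1}\ge U_t+\langle\ell_t,z_t\rangle-\frac{\|\ell_t-m_t\|_*^2}{4w_t}.$$
Sum over $t$, and use $U_0=9\sup W_0$ and $U_n\ge-\langle\ell_{1:n},x^*\rangle$. □

*Proof of the upper bound in Theorem 1.* Choose any $x_1$, and let $x_2$ minimize $\langle g_1,\cdot\rangle$ over $\mathcal X$. Then
$$f(x_2)\le f(x_1)+\langle g_1,x^*-x_1\rangle+D^2/2,$$
so $e_2\le D^2/2$. Run (3) in rounds $t=3,\dots,T$ with loss $g_t$, hint $g_{t-1}$ and weight $1/(t-2)$, and average its proposals as in Lemma 1. When we sum (1) and apply Lemma 2, the gradient differences cancel:
$$\tfrac12e_{3:T}+\tfrac{T-1}2e_T-\tfrac12e_2\le9H_T.$$
Let $f(x^*)$ tend to $\inf_{\mathcal X}f$, so that $e_T\ge0$ in the limit. Then $e_{2:T}\le18H_T+D^2\le22H_T$. □

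Section 5 will also use the more familiar weighting. Take loss $(t-1)g_t$, hint $(t-1)g_{t-1}$ and weight $2$, and multiply (1) by $t-1$. Since $(t-1)(t-2)/4\ge(t-1)^2/8$ for $t\ge3$, the same summation gives
$$f(x_T)-\inf_{\mathcal X}f\le\frac{D^2+36Q_T}{T(T-1)}.\tag{4}$$

## 4 The hard losses

We use a maximum of shifted linear functions (Nemirovski and Yudin [9]), smoothed locally (Guzmán and Nemirovski [5]), with random directions that are revealed one at a time [4, 15]. Here the directions must come from an arbitrary martingale, all time scales must share one smoothness budget, and the construction depends on the martingale's final value. The next three subsections address these points in turn.

Both $R_T$ and $H_T$ are translation invariant and scale as $D^2$, so assume that $D=1$ and $0\in\mathcal X$. Fix a dyadic martingale in $\mathcal X$ with final value $M$, and extend it by zero increments. Fix an integer $K\ge1$ and put $n_k=16^k$. We call $k=1,\dots,K$ the *scales*.

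### 4.1 From a martingale to directions

The time window $[n_k^{13},n_{k+1}^{13})$ consists of 52 intervals of the form $[2^i,2^{i+1})$. Choose one on which the average of $\mathbb E\|d_t\|^2$ is largest, and call this average $s_k$. Then
$$\sum_{n_k^{13}\le t<n_{k+1}^{13}}\frac{\mathbb E\|d_t\|^2}t\le52s_k.\tag{5}$$
Split the chosen interval into $n_k^2$ consecutive *blocks* of equal length. This length is at least $n_k^{11}$.

By the Hahn–Banach theorem, choose $\zeta_t\in E^*$, a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$, with $\|\zeta_t\|_*=\|d_t\|$ and $\langle\zeta_t,d_t\rangle=\|d_t\|^2$. For a block $B$ of scale $k$, define
$$v_B=\frac1{|B|}\sum_{t\in B}\varepsilon_t\zeta_t,\qquad u_B=\frac{v_B}{\rho_B},\qquad c_B=\max\{\langle u_B,M\rangle,0\},$$
where $\rho_B$ is the least element of $\{1/n_k,2/n_k,\dots,1\}$ that is at least $\|v_B\|_*$. Thus $\|u_B\|_*\le1$ and $c_B\le1$.

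Select the $n_k$ blocks of scale $k$ with the largest $c_B$, breaking ties by time. List their vectors $u_B$ in time order as $u_{k,1},\dots,u_{k,n_k}$. Let $\gamma_k$ be the smallest selected $c_B$, rounded down to a multiple of $1/n_k$, and put $L_k=\gamma_k^2/n_k$.

Call scale $k$ *active* if $\gamma_k>0$ and $L_k\ge4L_l$ for all scales $l>k$. For active $k$, we have $\langle u_{k,i},M\rangle\ge\gamma_k$ for every $i$.

**Lemma 3** (directions). *The following hold.*

*(a) $\mathbb E\gamma_k^2\ge s_k-5/n_k$.*

*(b) $\sum_{k\text{ active}}\gamma_k^2\ge\frac{11}{15}\sum_k\gamma_k^2$.*

*(c) If $B$ has scale $k$, and $x\in\mathcal X$ is a function of the signs preceding $B$, then*
$$\mathbb P\Big(|\langle v_B,x\rangle|>\frac1{32n_k^3}\Big)\le2e^{-8n_k^2}.$$

*Proof.* Write $n=n_k$.

(a) Let $s_B$ be the average of $\mathbb E\|d_t\|^2$ over $B$. The martingale property gives $\mathbb E[\varepsilon_t\langle\zeta_t,M\rangle]=\mathbb E\|d_t\|^2$, so $\mathbb E\langle v_B,M\rangle=s_B$. By convexity, $\mathbb E\|v_B\|_*^2\le s_B$. Moreover,
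$$\langle v_B,M\rangle\le\rho_Bc_B\le\tfrac12\|v_B\|_*^2+\tfrac12c_B^2+\tfrac1n.$$
Taking expectations gives $\mathbb Ec_B^2\ge s_B-2/n$. The average of the $n^2$ numbers $c_B^2$ exceeds their $n$-th largest by at most $1/n$. Rounding lowers the square by at most another $2/n$.

(b) If $k$ is inactive, then $\gamma_k^2\le4\sum_{l>k}16^{k-l}\gamma_l^2$. Summing over inactive $k$ gives at most $\frac4{15}\sum_l\gamma_l^2$.

(c) Condition on the signs preceding $B$. Since $|\langle\zeta_t,x\rangle|\le1/2$, the Azuma–Hoeffding inequality bounds the probability by $2\exp(-|B|/(512n^6))$. Now use $|B|\ge n^{11}$ and $n^3\ge4096$. □

### 4.2 From directions to a smooth loss

For active $k$, let $a_k=\gamma_k/n_k$ and $\delta_k=a_k^2/8$, so that $L_k=a_k\gamma_k=8n_k\delta_k$. Since $a_k^2=L_k/n_k$, the numbers $a_k$ decrease along the active scales. Define the affine *pieces*
$$h_{k,i}(x)=\frac{L_k}2-2(i-1)\delta_k-a_k\langle u_{k,i},x\rangle,\qquad i=1,\dots,n_k,$$
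and list them in lexicographic order as $h_1,\dots,h_m$. We combine them one at a time, using
$$\phi_n(s)=\begin{cases}\max\{0,\,1+(s-1)/n\}^n&\text{if }s\le1,\\ s&\text{if }s\ge1.\end{cases}$$
Set $F_{m+1}=0$. If piece $j$ has scale $k$, set
$$F_j=F_{j+1}+\delta_k\,\phi_{n_k}\!\Big(\frac{h_j-F_{j+1}}{\delta_k}\Big).\tag{6}$$
The hard loss is $f=F_1/65$. It is zero if no scale is active.

The *truncation of $f$ at piece $j$* is defined in the same way, except that the recursion starts from $F_j:=h_j$. It involves only the first $j$ pieces. Call piece $(k,i)$ *quiet at $x$* if $|\langle u_{k,i},x\rangle|\le1/(32n_k^2)$.

**Lemma 4** (smooth chain). *We have $f\in\mathcal F$, $f\ge0$ and $f(M)=0$. If piece $(k,i)$ and all later pieces are quiet at $x$, then $f$ agrees near $x$ with its truncation at $(k,i)$, and $f(x)\ge L_k/260$.*

*Proof.* The function $\phi_n$ is nonnegative, convex and continuously differentiable, with $0\le\phi_n'\le1$. The right side of (6) is therefore convex and nondecreasing in $(h_j,F_{j+1})$. By induction, each $F_j$ is convex and continuously differentiable, and $F_j\ge F_{j+1}\ge0$.

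At $M$, each piece of scale $k$ is at most $-L_k/2=-4n_k\delta_k$. Since $\phi_n$ vanishes on $(-\infty,1-n]$, backward induction gives $F_j(M)=0$.

For smoothness, restrict all functions to a line traversed at unit speed. Write $n=n_k$, and let $p_j\in[0,1]$ be the value of $\phi_n'$ at the argument in (6). Then
$$F_j'=(1-p_j)F_{j+1}'+p_jh_j',$$
so $|F_j'|\le a_k$ and $|h_j'-F_{j+1}'|\le2a_k$ by induction.

The function $\phi_n'$ is Lipschitz, and its one-sided derivatives are at most $2\phi_n'+2^{2-n}$. This follows from $b^{n-2}\le2b^{n-1}+2^{2-n}$ for $b\in[0,1]$. Hence each $F_j'$ is Lipschitz, and almost everywhere
$$F_j''\le(1-p_j)F_{j+1}''+(2p_j+2^{2-n})\frac{4a_k^2}{\delta_k}=(1-p_j)F_{j+1}''+64p_j+128\cdot2^{-n}.$$
The first two terms on the right form a convex combination of $F_{j+1}''$ and $64$. Therefore
$$F_1''\le64+128\sum_kn_k2^{-n_k}\le65,$$
which proves $f\in\mathcal F$.

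For the last claim, note that $a_k\ge1/n_k^2$. A quiet piece of scale $k$ thus differs from its constant term by at most $\delta_k/4$. This has three consequences:

- Consecutive quiet pieces of scale $k$ decrease by more than $\delta_k$.
- Every quiet piece of scale $k$ exceeds $L_k/4+\delta_k$.
- Every quiet piece of a later scale $l$ is at most $L_l\le L_k/4$.

So, from $(k,i)$ onwards, each piece exceeds the next one at $x$ by more than its own $\delta$, and the last piece exceeds zero by more than its $\delta$. Since $\phi_n(s)=s$ for $s\ge1$, backward induction gives $F_j=h_j$ near $x$ for all these pieces. This proves the truncation claim, and $F_1(x)\ge h_{k,i}(x)\ge L_k/4$. □

### 4.3 What the algorithm can learn

The selected blocks depend on $M$, so Lemma 3(c) does not apply to the actual iterates. We apply it to simulated iterates instead, with one simulation for each possible selection.

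**Lemma 5** (one piece per round). *For every deterministic algorithm with local feedback, every scale $k$ and every $t\le n_k$,*
$$\mathbb Ef(x_t)\ge\frac{\mathbb E[\gamma_k^2\,\mathbf 1\{k\text{ active}\}]-1/n_k}{260\,n_k}.$$

*Proof.* A *pattern* records which scales $l\le k$ are active. For each active scale it also records $\gamma_l$, the selected blocks and their numbers $\rho_B$. Scale $l$ allows at most $1+n_l^{3n_l+1}\le n_l^{4n_l}$ choices, so there are at most $n_k^{5n_k}\le e^{n_k^2}$ patterns.

Fix a pattern $\pi$ in which $k$ is active. For $t\le n_k$, let $f^{\pi,t}$ be the truncation at $(k,t)$ built from the data in $\pi$ and the actual vectors $v_B$. It is defined whether or not $\pi$ is the true pattern. Simulate the algorithm, answering its $t$-th query using $f^{\pi,t}$, and call the iterates $x_t^\pi$. If the algorithm is undefined on some simulated history, let it play $0$.

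The point $x_t^\pi$ depends only on the first $t-1$ answers. It is therefore a function of the signs preceding the $t$-th block that $\pi$ selects at scale $k$. Lemma 3(c) applies to $x_t^\pi$ and that block, and to every later block. Take a union bound over $\pi$, $t$ and these blocks. Outside an event of probability at most
$$e^{n_k^2}\,n_k\sum_{l\ge k}2n_l^2e^{-8n_l^2}\le\frac1{n_k},$$
we have $|\langle v_B,x_t^\pi\rangle|\le1/(32n_l^3)$ for all of them, where $l$ is the scale of $B$.

Suppose these inequalities hold and $k$ is active, and let $\pi$ be the true pattern. Since $\rho_B\ge1/n_l$, piece $(k,t)$ and all later pieces are quiet at $x_t^\pi$. By Lemma 4, $f$ and $f^{\pi,t}$ give the same feedback there. Induction on $t$ shows that $x_t=x_t^\pi$ for all $t\le n_k$, and Lemma 4 gives $f(x_t)\ge\gamma_k^2/(260n_k)$. Take expectations, using $f\ge0$ and $\gamma_k\le1$. □

*Proof of the lower bound in Theorem 1.* We use two finitely supported distributions on $\mathcal F$, neither of which depends on the algorithm. By conditioning on its random seed, we may take the algorithm to be deterministic.

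First let $T\ge16$, and let $K$ be the largest integer with $n_K\le T$. Take any dyadic martingale of length $T$, and put $V=\mathbb E\sum_{t\le T}\|d_t\|^2/t$. The times $t<16^{13}$ contribute at most $10$ to $V$, and the windows in (5) cover all other times up to $T$. Thus $s_{1:K}\ge(V-10)/52$.

Apply Lemma 5 to the $15n_k/16$ rounds in $(n_{k-1},n_k]$, and sum over $k$. Using Lemma 3(a), Lemma 3(b) and $\sum_k1/n_k\le1/15$,
$$R_T\ge\frac{15}{4160}\Big(\frac{11}{15}\Big(s_{1:K}-\frac13\Big)-\frac1{15}\Big)\ge\frac{11}{216320}(V-33).$$
Taking the supremum over martingales gives
$$H_T\le20000R_T+33.\tag{7}$$
This also holds for $T<16$, since then $H_T\le1$.

It remains to absorb the additive constant. Choose two points of $\mathcal X$ at distance at least $1/2$, and a 4-Lipschitz affine function $\lambda$ that takes the values $-1$ and $1$ at them. Let $\psi(s)=s^2/2$ for $|s|\le1/4$, and $\psi(s)=|s|/4-1/32$ otherwise. Draw $\sigma\in\{-1,1\}$ and $\theta\in\{1/2,1\}$ independently and uniformly, and set
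$$f(x)=\frac{\psi(\sigma\lambda(x)-\theta)-\theta/4}{16}.$$
Then $f\in\mathcal F$. With probability at least $1/2$ we have $\sigma\lambda(x_1)\le0$. In that case $f$ does not depend on $\theta$ near $x_1$, so neither does $x_2$. Since $\psi$ is even and convex, the error at $x_2$, averaged over $\theta$, is at least $\psi(1/4)/16=1/512$. Hence $R_T\ge1/1024$, and (7) gives $H_T\le60000R_T$. □

## 5 Applications

Table 1 lists the minimax regret in some standard geometries. The middle column gives, for comparison, the range of the usual strongly convex regularizer: half the squared Euclidean norm in the first two rows, and the negative entropy in the third.

| Set in $\mathbb R^d$ and norm | Order of the regularizer's range | Order of $R_T$ |
|---|---|---|
| Unit $\ell_p$ ball, $\ell_p$ norm, $2\le p<\infty$ | $d^{1-2/p}$ | $\min\{p,\log d,\log T\}$ |
| Cube $[-1,1]^d$, $\ell_\infty$ norm | $d$ | $\log\min\{d,T\}$ |
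| Simplex, $\ell_1$ norm | $\log d$ | $\log(1+\min\{\log d,T\})$ |

Table 1: Minimax regret up to absolute constants, for all $d,T\ge2$.

**Logarithmic dependence on the regularizer:** Suppose that $r$ is 1-strongly convex on $\mathcal X$, with range $S=\sup r-\inf r<\infty$. Then $\mathbb Er(M_t)\ge\mathbb Er(M_{t-1})+\frac12\mathbb E\|d_t\|^2$, so $Q_T\le2S$. Splitting the sum in Definition 1 at $n=\lceil8S/D^2\rceil$ gives $H_T\le\frac{D^2}4(1+\ln n)+2S/n$. Therefore, for every $T$,
$$R_T\le\tfrac{11}2D^2\big(2+\ln\lceil8S/D^2\rceil\big).\tag{8}$$
The standard analysis of MD or FTRL with this regularizer gives a bound of order $S$.

**The entries of Table 1:** All upper bounds except $O(p)$ follow from (8) and $H_T\le D^2(1+\ln T)/4$. On the $\ell_p$ ball, Clarkson's inequality
$$\tfrac12\big(\|x+v\|_p^p+\|x-v\|_p^p\big)\ge\|x\|_p^p+\|v\|_p^p$$
gives $\sum_t\mathbb E\|d_t\|_p^p\le1$. Since $a^2/t\le t^{-1-2/p}+a^p$ for $a\in[0,1]$, we get $H_T\le2+p/2$.

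For the lower bounds in the first two rows, let $n=\min\{d,T,\lfloor e^p\rfloor\}$, omitting the last entry when $p=\infty$. Start at zero, and set one fresh coordinate to $\pm n^{-1/p}$ in each of $n$ steps. This gives $H_T\ge e^{-2}\ln(1+n)$.

On the simplex, let $n=\min\{T,\lfloor\log_2d\rfloor\}$ and start from the uniform distribution on $2^n$ coordinates. In each step, split the support in two and move to the uniform distribution on a random half. Every step has length $1$, so $H_T\ge\ln(1+n)$.

**The role of the norm in [6]:** Assumption 5 of [6] allows any norm. With exact gradients, the remaining regularizers in their Table 1 can be made arbitrarily small. Read literally, its smooth rows would then give $R_T=O(D^2)$ for all norms. The cube shows that no algorithm achieves this. Those rows therefore need a restriction on the norm, such as being induced by an inner product, or a geometric term of order at least $H_T$.

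**Convergence rates do not determine the regret:** Let $\mathrm{Err}_T$ be the minimax value of $\mathbb Ef(x_T)-\inf_{\mathcal X}f$ in the setting of Section 2. Let $E$ be the space of finitely supported sequences with the supremum norm. Split the coordinates into consecutive groups of sizes $N_j=2^{2^j}$, $j\ge1$, and let $C_j$ be the cube of radius $2^{-j/2}$ supported on group $j$. Let $\mathcal X_{\rm sum}$ consist of the finite sums with at most one term from each $C_j$. Let $\mathcal X_{\rm hull}\subset\mathcal X_{\rm sum}$ be the convex hull of the cubes.

**Theorem 2** (equal rates, different regret). *For large $T$, both sets have $\mathrm{Err}_T\asymp1/(T\log T)$. However, $R_T\asymp\log\log T$ on $\mathcal X_{\rm sum}$ for large $T$, whereas $R_T\le44$ on $\mathcal X_{\rm hull}$ for all $T$.*

*Proof.* Coordinate $i$ has radius $b_i\le1$, where $b_i$ is nonincreasing and $b_i^2\asymp1/\log(i+1)$. The expected squared increments of any one coordinate sum to at most $1$. Treating the first $m=\lceil\sqrt T\rceil$ coordinates separately gives, on both sets,
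$$Q_T\le m+Tb_m^2=O(T/\log T).$$
The upper bound on $\mathrm{Err}_T$ follows from (4).

For the lower bound, take the least $k\ge1$ with $n_k\ge T$, and the least $j$ with $N_j\ge n_k^{13}$. Then $2^{-j}\asymp1/\log T$. Consider the martingale that starts at zero and moves only at times in $[n_k^{13},2n_k^{13})$, each time setting a fresh coordinate of group $j$ to $\pm2^{-j/2}$. It lies in both sets. Rescale to unit diameter and apply Section 4 with $K=k$. We have $s_k\asymp1/\log T$, and scale $k$ is active whenever $\gamma_k>0$. Lemmas 3(a) and 5 give an expected error of at least $(s_k-6/n_k)/(260n_k)$, which has order $1/(T\log T)$ for large $T$.

On $\mathcal X_{\rm sum}$, setting coordinate $t$ to $\pm b_t$ at time $t$ gives $H_T\ge\sum_{t\le T}b_t^2/t\asymp\log\log T$. Conversely,
$$H_T\le\sum_{0\le i\le\log_2T}2^{-i}Q_{2^{i+1}}=O(\log\log T).$$

On $\mathcal X_{\rm hull}$, take a dyadic martingale with final value $M$, and let a superscript $(j)$ denote restriction to group $j$. Put $\mu_j=\mathbb E\|M^{(j)}\|^2$. Membership in the hull gives $\sum_j2^{j/2}\|M^{(j)}\|\le1$, and hence $\sum_j2^j\mu_j\le1$. Convexity gives $\mathbb E\|d_t^{(j)}\|^2\le\mu_j$ for every $t$. Orthogonality of the increments in each coordinate gives $\sum_t\mathbb E\|d_t^{(j)}\|^2\le N_j\mu_j$. Splitting at $t=N_j$,
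$$\sum_t\frac{\mathbb E\|d_t^{(j)}\|^2}t\le(2+\ln N_j)\mu_j\le2\cdot2^j\mu_j.$$
Summing over $j$ gives $H_T\le2$. Both regret claims now follow from Theorem 1. □

## 6 Conclusion and future work

For a fixed smooth convex loss with exact gradients, the harmonic variation of the feasible set determines the minimax regret up to absolute constants. The range of a strongly convex regularizer controls the full quadratic variation of martingales in the set. An optimal algorithm pays only for that variation discounted by $1/t$.

The algorithm uses the value functions (2), and we do not know how to evaluate them efficiently in general. Its analysis also uses convexity. We leave open whether the same upper bound holds under the one-point condition $\mathcal B_f(x^*,x)\ge0$ of [6], and what the corresponding characterization is with noisy gradients.
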